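\documentclass[conference,twoside,10pt]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{\bf $H^2$ Stabilization of the Heat Equation by Modal Feedback:\\
A Short Proof via Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouchdiri, Belhadjoudja, Maghenem, Benjelloun, and Saoud recently
studied the heat equation with a linear reaction term, on a bounded
$\mathcal{C}^3$ domain of dimension at most three, under Munteanu's
full-state boundary feedback. They showed that, when the gains
stabilize the unstable modes, strong solutions decay exponentially in
the $H^2$ norm, and hence in the max norm. We give a short proof of
their theorem. Subtracting from a closed-loop solution a combination
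of finitely many fixed ones leaves a solution whose unstable modes and
control input vanish for all time. Thus, the only PDE estimate needed
concerns the uncontrolled equation, and time invariance completes the
argument. The proof uses no lifting of the boundary input, no Duhamel
formula, no bound on the state's time derivative, and no prior $L^2$
or $H^1$ stability result.
\end{abstract}

\section{Introduction}\label{sec1}

A reaction term can destabilize a diffusion process but, on a bounded
domain, only finitely many modes become unstable. Modal decomposition
exploits this fact: one designs a feedback for these modes and then
checks that it stabilizes the whole partial differential equation
(PDE).

This idea is developed abstractly in \cite{Triggiani1975}, and for
Dirichlet boundary actuation in \cite{Triggiani1980,LT1983}. An
explicit controller on multidimensional domains is given in
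\cite{Barbu2013}, under a linear-independence condition that is
removed in \cite{Munteanu2017}. An observer-based version, with
stability in the $H^1$ norm, appears in \cite{LMP2025}. In two and
three dimensions, the max norm is controlled by the $H^2$ norm but not
by the $H^1$ norm. This led the authors of \cite{Ouchdiri2026} to
establish $H^2$ exponential stability under the controller in
\cite{Munteanu2017}; see \cite{LP2024} for an earlier one-dimensional
$H^2$ result.

The proof in \cite{Ouchdiri2026} starts from $H^1$ stability, quoted
from \cite{Munteanu2017,LMP2025}. It lifts the input into the domain
through a family of nonlocal elliptic problems, and bounds the
liftings and their first two time derivatives. It then estimates the
state's time derivative by differentiating Duhamel's formula and
integrating by parts. Standard tools suggest two alternatives. One can
construct the closed-loop semigroup, prove its $L^2$ decay as in
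\cite{Triggiani1980,LT1983}, transfer this decay to the generator's
domain, and compare the graph norm with the $H^2$ norm. One can also
lift the input and bound the forced modes one by one, in the spirit of
\cite[Thm.~4.1]{JNPS2018}. All three routes estimate the response of
the PDE to a nonzero input.

We show that no such estimate is needed. If the unstable modes are
zero initially, they stay zero and the controller never acts. The
solution then decays in $H^2$ by Parseval's identity. Every other
solution differs from one of this kind by a combination of finitely
many fixed solutions. About the latter, we only use that they are
bounded on a compact time interval, which follows from the definition
of a strong solution. This gives a contraction over one time step,
which we iterate.

The stability theorem is due to \cite{Ouchdiri2026}, and the
controller, with the algebra behind it, to \cite{Munteanu2017}.
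Splitting a linear flow into an invariant subspace and a quotient, and
deducing exponential decay from a contraction at one time, are
textbook devices \cite[Secs.~I.5 and V.1]{EngelNagel}. Iteration over
a fixed time step is also used for modal controllers in
\cite{GrueneMeurer}. Our contribution is to observe that, since the
quotient is finite dimensional here, these devices yield the $H^2$
theorem with no analysis of the forced equation.

Section~\ref{sec2} lists the classical facts we use,
Section~\ref{sec3} describes the closed loop, and Section~\ref{sec4}
states and proves the theorem.

\textit{Notations.} The Euclidean norm and inner product on
$\mathbb{R}^N$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle_N$. The
inner products of $L^2(\Omega)$ and $L^2(\partial\Omega)$ are
$\langle\cdot,\cdot\rangle$ and
$\langle\cdot,\cdot\rangle_{\partial\Omega}$. The norms
$\|\cdot\|_{L^2}$, $\|\cdot\|_{L^\infty}$, and $\|\cdot\|_{H^2}$ are
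taken over $\Omega\subset\mathbb{R}^n$, with
$\|f\|_{H^2}^2:=\|f\|_{L^2}^2+\sum_i\|f_{x_i}\|_{L^2}^2
+\sum_{i,j}\|f_{x_ix_j}\|_{L^2}^2$. In particular,
$\|\Delta f\|_{L^2}\leq\sqrt{n}\,\|f\|_{H^2}$. Boundary values are
traces, and $u(t)$ stands for $u(\cdot,t)$.

\section{Preliminaries}\label{sec2}

Throughout, $n\in\{1,2,3\}$, $\lambda\geq 0$, and
$\Omega\subset\mathbb{R}^n$ is a bounded domain with $\mathcal{C}^3$
boundary and outward unit normal $\mathbf{n}$.

\subsection{The Heat Operator}

Let $\mathcal{A}:=\Delta+\lambda$, with domain
$D(\mathcal{A}):=H^2(\Omega)\cap H_0^1(\Omega)$. The space
$L^2(\Omega)$ has an orthonormal basis
$\{\varphi_k\}_{k\geq1}\subset D(\mathcal{A})$ such that
$\mathcal{A}\varphi_k=\mu_k\varphi_k$, where
$\mu_1\geq\mu_2\geq\cdots\to-\infty$ \cite[Sec.~6.5.1]{Evans}. As in
\cite{Ouchdiri2026}, we suppose that the number $N$ of nonnegative
eigenvalues is at least one. We set
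\begin{align*}
\delta:=-\mu_{N+1}>0,\quad
Pf:=[\langle f,\varphi_1\rangle,\ldots,\langle f,\varphi_N\rangle]^\top,
\end{align*}
so that $|Pf|\leq\|f\|_{L^2}$.

By elliptic regularity for the homogeneous Dirichlet problem
\cite[Sec.~6.3.2]{Evans} and the Sobolev embedding for $n\leq 3$
\cite[Sec.~5.6.3]{Evans}, there exist $C_E,C_S\geq1$, depending only
on $\Omega$, such that
\begin{align}
\|f\|_{H^2}&\leq C_E\|\Delta f\|_{L^2}
&&\forall f\in D(\mathcal{A}),\label{ell}\\
\|f\|_{L^\infty}&\leq C_S\|f\|_{H^2}
&&\forall f\in H^2(\Omega).\label{sob}
\end{align}

\subsection{The Normal Trace Operator}

Let $T_{\mathbf{n}}(\varphi_k):=\nabla\varphi_k\cdot\mathbf{n}\in
L^2(\partial\Omega)$. Since $\varphi_k$ vanishes on $\partial\Omega$,
Green's formula gives, for all $f\in H^2(\Omega)$ and $k\geq1$,
\begin{align}
\langle\Delta f+\lambda f,\varphi_k\rangle
=\mu_k\langle f,\varphi_k\rangle
-\langle f,T_{\mathbf{n}}(\varphi_k)\rangle_{\partial\Omega}.
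\label{green}
\end{align}

\section{Problem Formulation}\label{sec3}

The plant, with state $u$ and boundary input $v$, is
\begin{equation*}
\Sigma:\left\{
\begin{aligned}
&\partial_tu=\Delta u+\lambda u&&\text{on }\Omega\times(0,+\infty),\\
&u=v&&\text{on }\partial\Omega\times[0,+\infty),\\
&u(0)=u_o&&\text{on }\Omega.
\end{aligned}\right.
\end{equation*}
We use the same notion of solution as \cite[Def.~1]{Ouchdiri2026}.

\begin{definition}\label{def1}
We call $u$ a strong solution if it lies in
$\mathcal{C}([0,+\infty);H^2(\Omega))\cap
\mathcal{C}^1([0,+\infty);L^2(\Omega))$ and the three equations in
$\Sigma$ hold almost everywhere.\hfill$\square$
\end{definition}

By \eqref{green}, the modes $u_k(t):=\langle u(t),\varphi_k\rangle$ of
a strong solution obey
\begin{align}
\dot u_k=\mu_ku_k
-\langle v,T_{\mathbf{n}}(\varphi_k)\rangle_{\partial\Omega}
\quad\forall k\geq1.\label{modes}
\end{align}

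\subsection{The Controller in \cite{Munteanu2017}}

Let $A_o:=\mathrm{diag}(\mu_1,\ldots,\mu_N)$ and
$\mathcal{L}:=[T_{\mathbf{n}}(\varphi_1),\ldots,
T_{\mathbf{n}}(\varphi_N)]^\top$, and let $B$ be the Gram matrix of
the entries of $\mathcal{L}$ in $L^2(\partial\Omega)$. Given gains
$\gamma_1,\ldots,\gamma_N>0$, put
\begin{align*}
M_{\gamma_i}:=(\gamma_iI_N+A_o)^{-1},\quad
B_i:=M_{\gamma_i}BM_{\gamma_i}.
\end{align*}
The controller is defined when $\sum_{i=1}^NB_i$ is invertible.
Denoting the inverse by $A$, we set
\begin{align*}
K:=\sum_{i=1}^NM_{\gamma_i}A,\quad S:=\sum_{i=1}^N\gamma_iB_iA,
\end{align*}
and the feedback law reads
\begin{align}
v(x,t):=\langle KU(t),\mathcal{L}(x)\rangle_N,\quad U(t):=Pu(t).
\label{ctrl}
\end{align}

Since $BM_{\gamma_i}=(\gamma_iI_N+A_o)B_i$, we have
\begin{align}
BK=\sum_{i=1}^N(\gamma_iI_N+A_o)B_iA=S+A_o.\label{BK}
\end{align}
Under \eqref{ctrl}, the first $N$ equations in \eqref{modes} therefore
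become $\dot U=A_oU-BKU=-SU$. If $-S$ is Hurwitz, there exist
$C_1\geq1$ and $\sigma_o>0$, depending only on $S$, such that
\begin{align}
|U(t)|\leq C_1e^{-\sigma_ot}|U(0)|\quad\forall t\geq0.\label{Udecay}
\end{align}

\section{$H^2$ Exponential Stability}\label{sec4}

The following statement is \cite[Thm.~1]{Ouchdiri2026}, with a range
of decay rates made explicit. Its hypotheses are among those made
there. The remaining ones, such as the solvability of the lifting
problems, play no role below.

\begin{theorem}\label{thm}
Let $\Omega$, $\lambda$, and $N$ be as in Section~\ref{sec2}. Let
$\gamma_1,\ldots,\gamma_N>0$ be such that $\sum_{i=1}^NB_i$ is
invertible and $-S$ is Hurwitz. Then, for each
$\sigma^*\in(0,\min\{\sigma_o,\delta\})$, there exist
$\Gamma_1,\Gamma_2\geq1$, independent of $u_o$, such that every strong
solution to $\Sigma$ under \eqref{ctrl} satisfies
\begin{align}
\|u(t)\|_{H^2}&\leq\Gamma_1\|u_o\|_{H^2}\,e^{-\sigma^*t}
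\quad\forall t\geq0,\label{main1}\\
\|u(t)\|_{L^\infty}&\leq\Gamma_2\|u_o\|_{H^2}\,e^{-\sigma^*t}
\quad\forall t\geq0.\label{main2}
\end{align}
\hfill$\square$
\end{theorem}

\subsection{Proof of Theorem \ref{thm}}

Let $\mathcal{X}$ be the set of all strong solutions to $\Sigma$ under
\eqref{ctrl}, with any initial condition. The closed loop is linear
and time invariant. Hence, $\mathcal{X}$ is a vector space, and
$u(t+\cdot)\in\mathcal{X}$ whenever $u\in\mathcal{X}$ and $t\geq0$. We
use the next lemma, proved in Sections~\ref{secB} and~\ref{secC}.

\begin{lemma}\label{key}
Under the hypotheses of Theorem~\ref{thm}, let $C_0:=\sqrt{n}\,C_E$.
Every $z\in\mathcal{X}$ with $Pz(0)=0$ satisfies
\begin{align}
\|z(t)\|_{H^2}\leq C_0e^{-\delta t}\|z(0)\|_{H^2}
\quad\forall t\geq0.\label{free}
\end{align}
Moreover, there is a continuous function
$\beta:[0,+\infty)\to[0,+\infty)$ such that, for all
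$u\in\mathcal{X}$ and $t\geq0$,
\begin{align}
\|u(t)\|_{H^2}\leq C_0e^{-\delta t}\|u(0)\|_{H^2}+\beta(t)|U(0)|.
\label{split}
\end{align}
\hfill$\square$
\end{lemma}

No information on the growth of $\beta$ is required. Since
$\sigma^*<\min\{\sigma_o,\delta\}$, we can fix $\tau>0$ so large that,
with $\theta:=e^{-\sigma^*\tau}$,
\begin{align*}
C_0e^{-\delta\tau}\leq\theta,\qquad C_1e^{-\sigma_o\tau}\leq\theta/2.
\end{align*}
Let $b:=\max_{[0,\tau]}\beta$ and, for $u\in\mathcal{X}$, let
\begin{align*}
V(t):=\|u(t)\|_{H^2}+\frac{2b}{\theta}|U(t)|.
\end{align*}
Applying \eqref{split} and \eqref{Udecay} to $u(t+\cdot)$ at time
$\tau$ gives
\begin{align*}
V(t+\tau)\leq\theta\|u(t)\|_{H^2}+b|U(t)|+b|U(t)|=\theta V(t).
\end{align*}
The same two inequalities, together with
$|U(0)|\leq\|u_o\|_{H^2}$, give $V(r)\leq C_2\|u_o\|_{H^2}$ for
$r\in[0,\tau]$, where $C_2:=C_0+b+2bC_1/\theta$. Writing
$t=\ell\tau+r$, with $\ell\geq0$ an integer and $r\in[0,\tau)$, we get
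\begin{align*}
\|u(t)\|_{H^2}\leq V(t)\leq\theta^\ell V(r)
\leq\frac{C_2}{\theta}\|u_o\|_{H^2}\,e^{-\sigma^*t}.
\end{align*}
This is \eqref{main1} with $\Gamma_1:=C_2/\theta$. By \eqref{sob},
\eqref{main2} follows with $\Gamma_2:=C_S\Gamma_1$.

\subsection{Proof of \eqref{free}}\label{secB}

By \eqref{Udecay}, $Pz(t)=0$ for all $t\geq0$. The input \eqref{ctrl}
is then identically zero, so $z(t)\in D(\mathcal{A})$. The modes $z_k$
vanish for $k\leq N$, and \eqref{modes} gives
$z_k(t)=e^{\mu_kt}z_k(0)$, with $\mu_k\leq-\delta$, for $k>N$. By
\eqref{green},
$\langle\Delta z(t),\varphi_k\rangle=(\mu_k-\lambda)z_k(t)$.
Parseval's identity thus yields
\begin{align*}
\|\Delta z(t)\|_{L^2}^2
&=\sum_{k>N}e^{2\mu_kt}(\mu_k-\lambda)^2z_k(0)^2\\
&\leq e^{-2\delta t}\|\Delta z(0)\|_{L^2}^2
\leq n\,e^{-2\delta t}\|z(0)\|_{H^2}^2,
\end{align*}
and \eqref{free} follows from \eqref{ell}.

\subsection{Proof of \eqref{split}}\label{secC}

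The set $\{Py(0):y\in\mathcal{X}\}$ is a subspace of $\mathbb{R}^N$.
Fix, once and for all, $y_1,\ldots,y_m\in\mathcal{X}$ such that
$Py_1(0),\ldots,Py_m(0)$ is an orthonormal basis of this subspace.
Given $u\in\mathcal{X}$, write $U(0)=\sum_ja_jPy_j(0)$, so that
$|a_j|\leq|U(0)|$. Then $z:=u-\sum_ja_jy_j$ belongs to $\mathcal{X}$
and $Pz(0)=0$. By \eqref{free} and the triangle inequality,
\begin{align*}
\|u(t)\|_{H^2}&\leq C_0e^{-\delta t}\|z(0)\|_{H^2}
+|U(0)|\sum_{j}\|y_j(t)\|_{H^2},\\
\|z(0)\|_{H^2}&\leq\|u(0)\|_{H^2}+|U(0)|\sum_{j}\|y_j(0)\|_{H^2}.
\end{align*}
Hence, \eqref{split} holds with
\begin{align*}
\beta(t):=\sum_{j=1}^m\big(C_0\|y_j(0)\|_{H^2}+\|y_j(t)\|_{H^2}\big).
\end{align*}
This function does not depend on $u$, and it is continuous by
Definition~\ref{def1}. Lemma~\ref{key} and Theorem~\ref{thm} are
proved.\hfill$\blacksquare$

\begin{remark}
Like \cite[Thm.~1]{Ouchdiri2026}, Theorem~\ref{thm} is an estimate on
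strong solutions. Its proof needs no existence result, since the $y_j$
are chosen among the solutions that exist. For completeness, the
Appendix checks that each $u_o\in H^2(\Omega)$ with
$u_o|_{\partial\Omega}=v(\cdot,0)$ generates exactly one strong
solution.
\end{remark}

\section{Conclusion and Perspectives}

We derived the $H^2$ and max-norm estimates of \cite{Ouchdiri2026}
from the decay of the unstable modes, the decay of the uncontrolled
stable modes, and superposition. In exchange for this economy,
$\Gamma_1$ is expressed through the norms of at most $N$ particular
solutions on $[0,\tau]$, rather than directly in terms of the gains.

The argument relies on the unstable modes obeying an autonomous
equation. This fails for the observer-based controller in
\cite{LMP2025}, whose measurements involve the residual modes. It
would be interesting to adapt the one-step contraction to that
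setting.

\appendix

\subsection{Existence of Strong Solutions}

The following standard argument is not used in the proof of
Theorem~\ref{thm}, whose hypotheses we keep. Being self-adjoint and
bounded above, $\mathcal{A}$ generates a strongly continuous semigroup
on $L^2(\Omega)$. Hence, for $w_o\in D(\mathcal{A})$ and
$f\in\mathcal{C}^1([0,+\infty);L^2(\Omega))$, the problem
$\partial_tw=\mathcal{A}w+f$, $w(0)=w_o$, has a solution
$w\in\mathcal{C}^1([0,+\infty);L^2(\Omega))$ with values in
$D(\mathcal{A})$ \cite[Thm.~3.1.3]{CurtainZwart}. Since
$\Delta w=\partial_tw-\lambda w-f$ is continuous in $L^2(\Omega)$,
\eqref{ell} shows that $w$ is continuous in $H^2(\Omega)$.

As $\partial\Omega$ is of class $\mathcal{C}^3$, each $\varphi_k$ lies
in $H^3(\Omega)$ \cite[Sec.~6.3.2]{Evans}, and $\mathbf{n}$ extends to
a $\mathcal{C}^2$ vector field on $\bar\Omega$. Thus, $\mathcal{L}$ is
the trace of some $G\in H^2(\Omega)^N$. Let $u_o\in H^2(\Omega)$
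satisfy $u_o|_{\partial\Omega}=\langle KPu_o,\mathcal{L}\rangle_N$,
and set
\begin{align*}
Y(t):=e^{-St}Pu_o,\qquad\xi(t):=\langle KY(t),G\rangle_N.
\end{align*}
Take $w$ as above, with $f:=\Delta\xi+\lambda\xi-\partial_t\xi$ and
$w_o:=u_o-\xi(0)\in D(\mathcal{A})$. Then $u:=w+\xi$ is a strong
solution to $\Sigma$ with input $v=\langle KY,\mathcal{L}\rangle_N$.
By \eqref{modes}, $U:=Pu$ satisfies $\dot U=A_oU-BKY$, while
$\dot Y=A_oY-BKY$ by \eqref{BK}. Since $U(0)=Y(0)$, we get $U=Y$, so
$v$ is the feedback \eqref{ctrl}. Uniqueness follows by applying
\eqref{main1} to the difference of two solutions.

\end{document}
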